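# SURE SCREENING BY THE SMOOTHED C-STATISTIC: A SHORT PROOF UNDER SUB-EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothed C-statistic screening (C-SS) method of Ma, Li, Lin and Li (2017) ranks predictors by a sum over pairs of subjects. Its sure screening theorem assumes independent and identically distributed subjects, standardized predictors with uniformly sub-exponential tails, and a minimum marginal signal. We give a short, self-contained proof of this theorem. The usual approach to such sums regroups the pairs into disjoint blocks, through permutations or edge colorings. We instead add a bounded term that sums to zero, after which each row of the double sum is, given one response, a sum of independent centered variables. Convexity and Markov's inequality complete the proof. We obtain the original bounds with explicit constants and half the leading factor, and we do not use the monotone single-index assumption.

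*Key words and phrases:* C-statistic; exponential inequality; sure screening; U-statistic; ultrahigh-dimensional predictors.

## 1. Introduction

Genomic studies often record far more predictors than subjects, and their analysis commonly starts by discarding predictors with little marginal association with the outcome. Such a step has the sure screening property if it retains every active predictor with probability tending to one.

Fan and Lv (2008) established this property for correlation screening in linear models, and Fan and Song (2010) treated generalized linear models. To weaken the model assumptions, Li, Peng, Zhang and Zhu (2012) used Kendall's rank correlation, and Li, Zhong and Zhu (2012) used distance correlation. Ma *et al.* (2017) introduced the C-SS, which is based on the gradient of a smoothed concordance measure. Their Theorem 1, the subject of this paper, gives an exponential bound for the screening statistics and deduces sure screening.

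The C-SS statistic is a U-statistic, and the difficulty is that its summands share observations. The simplest treatment known to us is that of Hoeffding (1963, Section 5), who averaged sums over disjoint pairs across all permutations of the sample. Pitcan (2017) gave a concise account that covers sub-exponential kernels. More recently, Ke (2026) replaced the permutations by edge colorings. Each of these arguments obtains independence through a combinatorial regrouping of the pairs.

In this paper, we show that no regrouping is needed. Summands that share a subject are already independent once that subject is fixed. Only their conditional mean is wrong, and it can be corrected without changing the statistic. This gives a proof with three advantages. Firstly, it involves no permutations, colorings or integer parts. Secondly, it uses no truncation and quotes no concentration inequality. Finally, its constants are explicit and depend only on the scale in the tail condition.

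This article is organized as follows. Section 2 recalls the C-SS, derives the recentered representation and states the screening theorems. Section 3 compares the argument with earlier ones, and Section 4 contains concluding remarks. The proofs of the theorems are given in full in the Supplementary Materials appended below.

## 2. Screening Based on a Recentered Sum

### 2.1. The Screening Statistic

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of $(Y,\mathbf X)$, where $Y$ is real-valued and $\mathbf X=(X_1,\dots,X_p)^T$. As in Ma *et al.* (2017), the predictors are standardized so that $E(X_k)=0$ and $E(X_k^2)=1$. Ties are allowed, and $p$ may depend on $n$.

With $\Phi$ the standard normal distribution function and $h>0$ a bandwidth, the smoothed C-statistic is

$$
C_s(\boldsymbol\beta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,\Phi\{(\mathbf X_i-\mathbf X_j)^T\boldsymbol\beta/h\}.
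$$

Its $k$th partial derivative at zero, multiplied by $h\sqrt{2\pi}$, is

$$
\widehat g_k=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)(X_{ik}-X_{jk}).\tag{2.1}
$$

Write $g_k=E(\widehat g_k)=E\{I(Y_1>Y_2)(X_{1k}-X_{2k})\}$. For a threshold $\gamma_n>0$, the C-SS retains

$$
\widehat{\mathcal M}_{\gamma_n}=\{1\le k\le p:\ |\widehat g_k|\ge\gamma_n\}.
$$

### 2.2. Recentering the Summands

Fix $k$, and let $\operatorname{sgn}(0)=0$. Interchanging $i$ and $j$ in the terms of (2.1) that contain $X_{jk}$ gives

$$
\widehat g_k=\frac1{n(n-1)}\sum_{i\ne j}X_{ik}\operatorname{sgn}(Y_i-Y_j).
$$

Let $q(y)=E\{X_k\operatorname{sgn}(Y-y)\}$. Then $E\{q(Y)\}=g_k$, and both $|q|$ and $|g_k|$ are at most $E|X_k|\le1$. For $i\ne j$, define

$$
W_{ij}=\{X_{ik}\operatorname{sgn}(Y_i-Y_j)-q(Y_j)\}+\{q(Y_i)-g_k\}.
$$

Since $\sum_{i\ne j}\{q(Y_i)-q(Y_j)\}=0$, we have

$$
(n-1)(\widehat g_k-g_k)=\frac1n\sum_{j=1}^n\ \sum_{i:\,i\ne j}W_{ij}.\tag{2.2}
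$$

Now fix $j$ and condition on $Y_j$. Each $W_{ij}$ is then a function of subject $i$ alone, and each of the two braces in its definition has mean zero. Therefore,

$$
\text{given }Y_j,\ \text{the }W_{ij}\ (i\ne j)\text{ are independent and centered, with }|W_{ij}|\le|X_{ik}|+3.\tag{2.3}
$$

Statements (2.2) and (2.3) are all that we need to handle the dependence among the summands.

### 2.3. Sure Screening Properties

Let $\mathcal M_0\subset\{1,\dots,p\}$ be a nonrandom set of active predictors, of size $s_0$. We use the following conditions.

**(C.1)** There are constants $K_1>0$ and $r_1\ge1$ such that $P(|X_k|>t)\le\exp\{1-(t/K_1)^{r_1}\}$ for every $t\ge0$ and every $k$.

**(C.2)** There are constants $\delta>0$ and $\kappa>0$ such that $|g_k|>\delta n^{-\kappa}$ for every $k\in\mathcal M_0$.

These are the tail and signal conditions of Ma *et al.* (2017). Their third condition, (C.3), requires $E(Y\mid\mathbf X)$ to be an increasing function of $\mathbf X^T\boldsymbol\beta_0$, and they take $\mathcal M_0$ to be the support of $\boldsymbol\beta_0$. Our results hold for that choice of $\mathcal M_0$ and for any other. Throughout, we set

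$$
L=2K_1+6,\qquad c_2=8L^2,\qquad c_3=2L.
$$

**Theorem 1.** *In the setting of Section 2.1, suppose that (C.1) holds.*

*(1) For all $c_1>0$ and $\kappa>0$,*

$$
P\Big(\max_{1\le k\le p}|\widehat g_k-g_k|>c_1n^{-\kappa}\Big)\le2p\exp\left\{-\frac{c_1^2n^{1-2\kappa}}{2(2c_2+c_1c_3n^{-\kappa})}\right\}.
$$

*(2) If (C.2) holds as well and $\gamma_n=\delta n^{-\kappa}/2$, then*

$$
P\big(\mathcal M_0\subset\widehat{\mathcal M}_{\gamma_n}\big)\ge1-2s_0\exp\left\{-\frac{\delta^2n^{1-2\kappa}}{4(4c_2+\delta c_3n^{-\kappa})}\right\}.
$$

Theorem 1 of Ma *et al.* (2017) asserts these bounds for $0<\kappa<1/2$, under (C.3) in addition, with leading factors $4p$ and $4s_0$ and unspecified $c_2,c_3$. It is thus contained in the result above. In particular, if $K_1$, $\delta$ and $\kappa<1/2$ are fixed, sure screening holds whenever $\log p=o(n^{1-2\kappa})$. Their bound on the size of the selected model follows as well.

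**Theorem 2.** *In the setting of Section 2.1, suppose that (C.1) holds, and let $\gamma_n=c_4n^{-\kappa}$ with $c_4,\kappa>0$. Then*

$$
P\Big(|\widehat{\mathcal M}_{\gamma_n}|\le\frac{2n^\kappa}{c_4}\sum_{k=1}^p|g_k|\Big)\ge1-2p\exp\left\{-\frac{c_4^2n^{1-2\kappa}}{4(4c_2+c_4c_3n^{-\kappa})}\right\}.
$$

## 3. Comparison with Existing Arguments

The original proof appears in a supplement to Ma *et al.* (2017) and relies on separate technical lemmas. We did not have the text of that proof, so we compare with the shortest general argument known to us, that of Hoeffding (1963); see Lemma 3.1 and Theorem 4.4 in the revised version of Pitcan (2017).

Write $H(i,j)$ for the summand of (2.1), and let $m=\lfloor n/2\rfloor$. Hoeffding's argument counts the permutations $\pi$ that place a given pair in a given block, and so establishes

$$
\widehat g_k=\frac1{n!}\sum_\pi\frac1m\sum_{l=1}^mH\{\pi(2l-1),\pi(2l)\}.
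$$

It then applies convexity and an exponential moment bound for $H$. Ke (2026) obtains the disjoint pairs from Vizing's edge-coloring theorem, which also accommodates incomplete designs.

Our proof removes this combinatorial step. The inner sums in (2.2) are the $n$ rows of the double sum itself, and the identity is verified by a single cancellation. The price is one auxiliary function, $q$. The simplification lies in this treatment of dependence, and the rate of convergence is unchanged.

The other ingredients are classical:

1. Applying convexity to an average of dependent sums is Hoeffding's (1963) idea, and $q$ is a conditional mean of the kind used in the projection of Hoeffding (1948).
2. Correcting conditional means by a difference that cancels on summation is familiar from the martingale approximation of Gordin (1969).
3. The sign form of $\widehat g_k$ is, up to a constant, a sample Gini covariance (Schechtman and Yitzhaki, 1987).
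4. The series bound for the exponential is the usual step in proving Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2).
5. The passage from a deviation bound to screening and model size follows the pattern of Fan and Song (2010).

We have not seen the combination (2.2)–(2.3) used for this purpose, although a device this elementary may have appeared elsewhere.

## 4. Discussion

We have proved the sure screening theorem for the C-SS, under its original tail and signal conditions, by recentering the summands of the statistic. Ma *et al.* (2017) also state consistency and oracle results for a penalized estimator applied after screening. Those results rest on a separate set of conditions and are not treated here.

The recentering is not tied to the C-statistic. For an integrable kernel $H$, let $\psi(z)=E\{H(Z,z)\}$. Then $H(z,z')+\psi(z)-\psi(z')$ defines the same U-statistic as $H$, and its mean over the first argument does not depend on the second. What is special to the C-SS is that $\psi$ is bounded once the kernel is put in sign form.

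## Supplementary Materials

### S1. Proof of Theorem 1

Fix $k$. We first show that, for every $t>0$,

$$
P(|\widehat g_k-g_k|>t)\le2\exp\left\{-\frac{nt^2}{2(2c_2+c_3t)}\right\}.\tag{S.1}
$$

Let $V=(|X_k|+3)/(K_1+3)$. For $u\ge1$, the event $V>u$ implies $|X_k|>uK_1$, so (C.1) gives $P(V>u)\le e^{1-u}$. This bound is trivial for $0\le u<1$. Hence

$$
Ee^{(|X_k|+3)/L}=Ee^{V/2}=1+\frac12\int_0^\infty e^{u/2}P(V>u)\,du\le1+e<4.
$$

For $|s|\le1$ and real $x$, the exponential series gives $e^{sx}\le1+sx+s^2e^{|x|}$. Taking $x=W_{ij}/L$, and using (2.3) and the independence of $X_{ik}$ and $Y_j$, we obtain

$$
E\big(e^{sW_{ij}/L}\mid Y_j\big)\le1+4s^2\le e^{4s^2}.
$$

By (2.2), convexity of the exponential, and the conditional independence in (2.3),

$$
Ee^{s(n-1)(\widehat g_k-g_k)/L}\le\frac1n\sum_{j=1}^nE\prod_{i:\,i\ne j}E\big(e^{sW_{ij}/L}\mid Y_j\big)\le e^{4(n-1)s^2}.
$$

Choose $s=t/(8L+t)$, so that $0<s<1$ and $4s^2\le st/(2L)$. Markov's inequality, applied with $s$ and with $-s$, yields

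$$
P(|\widehat g_k-g_k|>t)\le2e^{-(n-1)(st/L-4s^2)}\le2\exp\left\{-\frac{(n-1)t^2}{2L(8L+t)}\right\}.
$$

Since $n-1\ge n/2$ and $4L(8L+t)=2(2c_2+c_3t)$, this proves (S.1).

For part (1), take $t=c_1n^{-\kappa}$ in (S.1) and sum over $k=1,\dots,p$.

For part (2), if $k\in\mathcal M_0$ is not selected, then $|\widehat g_k|<\gamma_n$, whereas $|g_k|>2\gamma_n$ by (C.2). Thus $|\widehat g_k-g_k|>\gamma_n$. Take $t=\delta n^{-\kappa}/2$ in (S.1) and sum over $k\in\mathcal M_0$. ∎

### S2. Proof of Theorem 2

By Theorem 1(1) with $c_1=c_4/2$, the event $\max_k|\widehat g_k-g_k|\le\gamma_n/2$ has at least the stated probability. On this event, every selected $k$ satisfies $|g_k|\ge\gamma_n/2$. Therefore $|\widehat{\mathcal M}_{\gamma_n}|\,\gamma_n/2\le\sum_{k=1}^p|g_k|$. ∎
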